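# Short Analyses of Multi-Way Branching Decision Tree Boosting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of Hatano's two theorems on decision tree boosting. The first part concerns $K$-way branching trees, for which $(1/\log K)(1/\varepsilon)^{(\log K)/\gamma}$ steps with advantage $\gamma$ bring the training error down to $\varepsilon$. We derive this from one observation: if the tree has $n$ leaves, the next $n$ steps remove at least a $\gamma$ fraction of its entropy. The second part concerns trees whose nodes have different numbers of branches. We obtain the error bound $s^{-\gamma}$ for $s$ leaves by passing $s$ tokens down the tree, under a condition weaker than both Hatano's and that of Mansour and McAllester.

## 1 Introduction

A boosting algorithm turns hypotheses that are only slightly informative into an accurate one. Kearns and Mansour [4] proved that growing a decision tree from the top down is such an algorithm. Give each leaf a weight, equal to its contribution to the conditional entropy of the target. If weak hypotheses have advantage $\gamma$, expanding a leaf removes at least a $\gamma$ fraction of its weight. The heaviest of $n$ leaves carries at least a $1/n$ share of the total, so expanding it multiplies the total by at most $1-\gamma/n$. For a binary tree with $s$ leaves, the training error is therefore at most

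$$e_\gamma(s)\stackrel{\rm def}{=}\prod_{j=1}^{s-1}\left(1-\frac{\gamma}{j}\right)\le s^{-\gamma}.$$

This one-step averaging is also used in later work (see, for example, [1]).

The result was extended in two directions. Takimoto and Maruoka [6] treated $K$-way branching trees for multiclass targets, and reached error $\varepsilon$ in $(1/\varepsilon)^{K/\gamma}$ steps. Mansour and McAllester [5] let the number of branches vary, and kept the bound $s^{-\gamma}$ by asking more of hypotheses with more branches.

Hatano [2] improved both analyses; the second part of that report is also the subject of [3]. For $K$-way trees, he reduced the number of steps to $(1/\log K)(1/\varepsilon)^{(\log K)/\gamma}$. One-step averaging does not give this bound, since each step adds $K-1$ leaves and the resulting exponent is linear in $K$. Hatano instead introduced two *Weight Distribution Games* and found their optimal strategies. His proofs make the splits uniform one at a time, each time replacing a subtree and comparing different orders of expansion. A calculus estimate then gives the $K$-way bound.

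In this paper we follow the actual run of the algorithm, with no replacement of subtrees and no reordering of steps. In the first part, we average over $n$ consecutive steps when the tree has $n$ leaves. Those steps multiply the number of leaves by $K$ and the weight by at most $1-\gamma$, whatever the shape of the tree. This accounts for the exponent $(\log K)/\gamma$, and the inequality $e^y\ge1+y$ supplies the leading constant.

In the second part, we prove the bound $s^{-\gamma}$ by maintaining one invariant. The table shows what each analysis asks of a hypothesis with $k$ values, used when the tree has $n<s$ leaves. Each of the first two conditions implies the third.

| | Number of branches | Advantage at least |
|---|---|---|
| Mansour and McAllester | $k=2$ or $k\le (s/n)\,\gamma e_\gamma(k)/2$ | $1-e_\gamma(k)$ |
| Hatano | $k=2$ or $k\le s/n$ | $\gamma\lceil\log k\rceil$ |
| This paper | $k\le\lceil s/n\rceil$ | $1-e_\gamma(k)$ |

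Several ingredients are borrowed. The games and their values are due to Hatano, who also uses the fact that the $r$ heaviest of $n$ leaves carry at least an $r/n$ share of the weight. The pigeonhole step in Section 3.2 is of the kind familiar from the greedy algorithm for matroids. The threshold $1-e_\gamma(k)$ comes from [5], and Lemma 7 applies the averaging of [4] to tokens. We quote the results of [5, 6] as stated in [2], and our comparison of proofs is with the text of [2]. None of these results is assumed below.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2. Let $f:X\to\{1,\dots,N\}$ be the target function, $S$ a sample labeled by $f$, and $D$ the uniform distribution over $S$. A hypothesis is a function $h:X\to R_h$ with $2\le |R_h|\le K$.

**Definition 1** ([6]). A *pseudo-entropy function* is a concave function $G$ from the probability vectors on $\{1,\dots,N\}$ to $[0,1]$ that vanishes exactly at the point masses and satisfies $G(q)\ge1-\max_i q_i$.

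For a distribution $P$ over $X$, let $H^G_P(f)$ be the value of $G$ at the distribution of $f(x)$, $x\sim P$. Let

$$H^G_P(f|h)=\sum_{j}\Pr_P[h(x)=j]\;H^G_{P(\cdot\mid h=j)}(f),$$

where $j$ runs over the values of positive probability.

**Definition 2.** The *gain* of $h$ under $P$ is $H^G_P(f)-H^G_P(f|h)$. We say that $h$ has *advantage at least $a$* if its gain is at least $aH^G_P(f)$. For $0<\gamma\le1$, a set of hypotheses satisfies the *$\gamma$-weak hypothesis assumption* if, for every $P$, one of its members has advantage at least $\gamma$.

A decision tree $T$ has a hypothesis $h$ at each internal node, with one child for each element of $R_h$. Each leaf predicts a most frequent label among the examples reaching it. We write $|T|$ for the number of leaves and $\hat\epsilon(T)$ for the error under $D$. To *expand* a leaf by $h$ is to make it an internal node labeled $h$, with $|R_h|$ new leaves.

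Let $w_\ell$ be the fraction of $S$ reaching the leaf $\ell$, and let $D_\ell$ be the uniform distribution over those examples. The *weight* of $\ell$ is $W_\ell=w_\ell H^G_{D_\ell}(f)$, or $0$ if $w_\ell=0$. The weight of a tree is the sum of the weights of its leaves.

**Fact 1.**

1. The single-leaf tree has weight at most $1$, and $\hat\epsilon(T)$ is at most the weight of $T$.
2. If $\ell$ is expanded by a hypothesis with advantage at least $a$ under $D_\ell$, its children have total weight at most $(1-a)W_\ell$.

*Proof.* We have $G\le1$, and a leaf with label distribution $q$ contributes $w_\ell(1-\max_iq_i)\le W_\ell$ to the error. This proves (1). For (2), the children have total weight $w_\ell H^G_{D_\ell}(f|h)$. □

The children of a leaf of weight $0$ also have weight $0$, so such a leaf satisfies the bound in (2) for every $a$. Throughout, ties may be broken arbitrarily.

## 3 Learning K-Way Branching Decision Trees

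Let $H_K$ be a set of hypotheses with $|R_h|=K$, where $K\ge2$. The algorithm $\mathbf{TOPDOWN}_{G,H_K}(S,t)$ of [6] starts from a single leaf and makes $t$ steps. Each step expands a heaviest leaf $\ell$ by a member of $H_K$ with the largest gain under $D_\ell$.

**Theorem 1** (Hatano [2, Theorem 5]). *Suppose that $H_K$ satisfies the $\gamma$-weak hypothesis assumption. If*

$$t\ge\frac1{\log K}\left(\frac1\varepsilon\right)^{(\log K)/\gamma},$$

*then the output $T$ satisfies $\hat\epsilon(T)\le\varepsilon$.*

### 3.1 Analysis

By Fact 1, every run is a play of the following game with $W\le1$. It is the game of [2], with an inequality in place of an equality.

**Weight Distribution Game.** Start with one leaf of weight $W$. In each step, replace a heaviest leaf $\ell$ by $K$ leaves with nonnegative weights of total at most $(1-\gamma)W_\ell$.

Write the number of steps as

$$t=1+K+\dots+K^{i-1}+xK^i=\frac{K^i-1}{K-1}+xK^i, \tag{1}$$

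where $i\ge0$ is an integer and $0\le x<1$. The next theorem is proved in Section 3.2.

**Theorem 2.** *After $t$ steps, the weight of the tree is at most $W(1-\gamma)^i(1-\gamma x)$.*

It yields a slightly stronger form of Theorem 1.

**Theorem 3.** *Suppose that $H_K$ satisfies the $\gamma$-weak hypothesis assumption, and let $\ln K\le L\le K-1$. After $t$ steps,*

$$\hat\epsilon(T)\le(1+Lt)^{-\gamma/L}.$$

*In particular, $\hat\epsilon(T)\le\varepsilon$ whenever $t\ge(1/L)(1/\varepsilon)^{L/\gamma}$.*

*Proof.* We have

$$e^{L(i+x)}\ \ge\ K^i(1+Lx)\ =\ 1+(K^i-1)+LxK^i\ \ge\ 1+Lt.$$

The first inequality uses $L\ge\ln K$, and the second uses (1) and $L\le K-1$. By Fact 1 and Theorem 2, $\hat\epsilon(T)\le e^{-\gamma(i+x)}\le(1+Lt)^{-\gamma/L}$. □

Taking $L=\log K$ proves Theorem 1, and taking $L=\ln K$ proves it with natural logarithms. Taking $K=2$ and $L=1$ gives the bound $|T|^{-\gamma}$ of Kearns and Mansour.

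### 3.2 Weight Distribution Game

*Proof of Theorem 2.* Suppose that at some moment the leaves are $\ell_1,\dots,\ell_n$, with weights $W_1\ge\dots\ge W_n$. Consider the next $r\le n$ steps. Just before the $j$th of them, at least one of $\ell_1,\dots,\ell_j$ is still a leaf, because only $j-1$ expansions have taken place. So the $j$th step expands a leaf of weight at least $W_j$. Together, the $r$ steps remove weight at least

$$\gamma(W_1+\dots+W_r)\ \ge\ \gamma\,\frac rn\,(W_1+\dots+W_n).$$

That is, they multiply the weight of the tree by at most $1-\gamma r/n$.

When $r=n$, the number of leaves becomes $n+n(K-1)=Kn$. We may therefore apply this bound successively with $r=n=1,K,\dots,K^{i-1}$, and finally with $n=K^i$ and $r=xK^i$. By (1), this covers all $t$ steps. □

**Remark.** If every child receives exactly $(1-\gamma)/K$ of its parent's weight, the tree fills level by level and Theorem 2 holds with equality. So the optimality of equal distribution [2, Theorem 4] also follows.

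## 4 Learning Multi-Way Branching Decision Trees

Now let $H$ be a set of hypotheses with ranges of various sizes, containing a set $H_2$ of binary hypotheses. Given a target size $s\ge2$, call $h$ *acceptable* for $T$ if $|R_h|=2$ or $|R_h|\le s/|T|$. The algorithm $\textbf{TOPDOWN-M}_{G,H}(S,s)$ of [2] starts from a single leaf. While $|T|<s$, it expands a heaviest leaf $\ell$ by an acceptable $h\in H$ that maximizes the gain under $D_\ell$ divided by $\lceil\log|R_h|\rceil$.

**Theorem 4** (Hatano [2, Theorem 11]). *If $H_2$ satisfies the $\gamma$-weak hypothesis assumption, then the output $T$ has weight at most $s^{-\gamma}$. Hence $\hat\epsilon(T)\le s^{-\gamma}$.*

### 4.1 Analysis

We use a game that allows more moves than the corresponding game of [2].

**Weight Distribution Game-M (relaxed).** Start with one leaf of weight $W$. While $|T|<s$, choose an integer $k$ with $2\le k\le\lceil s/|T|\rceil$, and replace a heaviest leaf $\ell$ by $k$ leaves with nonnegative weights of total at most $e_\gamma(k)W_\ell$.

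The next theorem is proved in Section 4.2.

**Theorem 5.** *The game ends with exactly $s$ leaves, of total weight at most $e_\gamma(s)W$.*

To apply it, put $\sigma_m=\sum_{j=1}^{m-1}1/j$, so that $1-\gamma\sigma_m\le e_\gamma(m)\le\exp(-\gamma\sigma_m)$. Comparison with an integral gives $\sigma_m\ge\ln m$. Each block $2^a\le j<2^{a+1}$ contributes at most $1$, so $\sigma_m\le\lceil\log m\rceil$. Hence

$$1-\gamma\lceil\log m\rceil\ \le\ e_\gamma(m)\ \le\ m^{-\gamma}. \tag{2}$$

**Theorem 6.** *Grow a tree from a single leaf as follows. While $|T|<s$, expand a heaviest leaf $\ell$ by any hypothesis that has $k\le\lceil s/|T|\rceil$ values and advantage at least $1-e_\gamma(k)$ under $D_\ell$. Then the final tree has $s$ leaves and weight at most $s^{-\gamma}$.*

*Proof.* By Fact 1, the run is a play of the game with $W\le1$. Apply Theorem 5 and (2). □

*Proof of Theorem 4.* While $|T|<s$ we have $\lceil s/|T|\rceil\ge2$, so the chosen hypothesis has $k\le\lceil s/|T|\rceil$ values. Some binary hypothesis has advantage at least $\gamma$, and it is acceptable. By the selection rule, the chosen hypothesis therefore has advantage at least $\gamma\lceil\log k\rceil$. This is at least $1-e_\gamma(k)$ by (2), so Theorem 6 applies. □

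### 4.2 Weight Distribution Game-M

An *allocation of $m$ tokens* to a set of leaves gives each leaf $\ell$ an integer $m_\ell\ge1$, with $\sum_\ell m_\ell=m$. Its *cost* is $\sum_\ell e_\gamma(m_\ell)W_\ell$. Note that $e_\gamma$ is nonincreasing and $e_\gamma(1)=1$.

We first show that a leaf with enough tokens can pass them to its children without raising the cost.

**Lemma 7.** *Suppose that $k$ leaves have weights $W_1,\dots,W_k$ of total at most $e_\gamma(k)V$. For every $m\ge k$, some allocation of $m$ tokens to these leaves has cost at most $e_\gamma(m)V$.*

*Proof.* For $m=k$, give each leaf one token. Now take an allocation of $m$ tokens with cost $C=\sum_jc_j\le e_\gamma(m)V$, where $c_j=e_\gamma(m_j)W_j$. Since $\sum_jm_j=m$, some $j$ has $c_j/m_j\ge C/m$. One more token on that leaf lowers the cost by $\gamma c_j/m_j$. The new cost is at most $(1-\gamma/m)C\le e_\gamma(m+1)V$. □

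*Proof of Theorem 5.* Put $s$ tokens on the initial leaf, at cost $e_\gamma(s)W$. We maintain an allocation of these tokens to the current leaves without ever raising the cost.

Suppose that $\ell$ is about to be replaced by $k$ children. First exchange its pile of tokens with a largest pile. This does not raise the cost, because $\ell$ is heaviest and $e_\gamma$ is nonincreasing. Now $\ell$ holds $m\ge\lceil s/|T|\rceil\ge k$ tokens. Pass them to its children by Lemma 7, with $V=W_\ell$.

At the end there are at least $s$ leaves, and each holds at least one of the $s$ tokens. So there are exactly $s$ leaves with one token each, and the cost equals the weight of the tree. □

**Remark.** The same argument recovers [2, Theorem 10], although the error bounds do not need it. That theorem says that equal binary splits maximize the final weight when $k$ must be acceptable and the $k$ children have total weight $(1-\gamma d)W_\ell$, where $d=\lceil\log k\rceil$.

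In the cost, replace $e_\gamma$ by Hatano's function

$$\phi\bigl(2^i(1+x)\bigr)=(1-\gamma)^i(1-\gamma x)\qquad(i=0,1,\dots;\ 0\le x\le1).$$

It is nonincreasing and affine between consecutive integers, with $\phi(1)=1$ and $\phi(2y)=(1-\gamma)\phi(y)$. In place of Lemma 7, divide the $m$ tokens into $k$ piles of size $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$, and give the larger piles to the heavier children. The average of the $\phi(m_j)$ is $\phi(m/k)$. Chebyshev's sum inequality and $1-\gamma d\le(1-\gamma)^d$ then give

$$\sum_j\phi(m_j)W_j\le\phi(m/k)\sum_jW_j\le\phi(m/k)(1-\gamma)^dW_\ell=\phi(2^dm/k)W_\ell\le\phi(m)W_\ell.$$

So the final weight is at most $\phi(s)W$. Equal binary splits attain this value, by the remark in Section 3.2 with $K=2$ and $t=s-1$.
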